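# Perturbed Minibatches and the Optimal Number of Rounds for Large Margin Structured Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

On data with margin $\delta$ and radius $R$, the minibatch perceptron of Zhao and Huang (2013) converges within $\kappa^2$ updates, where $\kappa=R/\delta$. This bound does not improve with the minibatch size. We show that it does improve if the parts of a minibatch are decoded under different Gaussian perturbations of the weights. With $n$ examples, at most $L$ labels per example, and $m\ge n$ ordinary 1-best decoder calls per update, our learner separates the data after $O((\kappa^2\ln nL)^{1/3}+n\kappa^2/m)$ updates in expectation, in any dimension. Variants cover minibatches smaller than the dataset. We also prove a matching lower bound for all randomized learners: when $m\ge(n\kappa^2)^2$ and $L$ exceeds a fixed power of $m$, the optimal number of decoding rounds is $\Theta(\min\{\kappa^2,(\kappa^2\ln L/\ln m)^{1/3}\})$, with no hidden logarithms.

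## 1 Introduction

The structured perceptron (Collins, 2002) and MIRA (McDonald et al., 2005) learn over exponentially large label sets using nothing but a decoder. Decoding dominates their training time, so Zhao and Huang (2013) proposed to decode a whole minibatch in parallel between updates. Their main theorem bounds the number of updates by $\kappa^2=R^2/\delta^2$, exactly as for the pure online perceptron. However many processors are available, training may thus need $\kappa^2$ consecutive rounds of decoding.

Two lines of work obtain fewer rounds. The first uses more than a decoder. For binary classification, Karmarkar et al. (2026) reach depth $\tilde O(\kappa^{2/3})$, but they multiply by the entire constraint matrix, which has exponentially many rows in a structured problem.

The second line is parallel nonsmooth optimization, which applies to the margin function through a 2-best decoder. In dimension $d$ it gives $O(d^{1/4}\kappa)$ rounds (Duchi et al., 2012) or $\tilde O(d^{1/3}\kappa^{2/3})$ rounds (Bubeck et al., 2019; Carmon et al., 2023). Neither beats $\kappa^2$ in high dimension. Diakonikolas and Guzmán (2024) obtain $\tilde O(\kappa)$ rounds for piecewise linear functions with polynomially many pieces. To our knowledge, this is the best nearly dimension-free rate stated for this kind of access.

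We determine the optimal dimension-free rate, using a short algorithm with a perceptron-style proof. Our results are as follows.

- With 1-best decoding, $O((\kappa^2\ln nL)^{1/3}+n\kappa^2/m)$ updates separate the data, and larger minibatches save a further factor of $(\ln m)^{1/3}$ (Theorem 1).
- With minibatches of $m$ sampled examples, $O((\kappa^2\ln(L/\varepsilon))^{1/3}+\kappa^2/(\varepsilon m))$ updates reach error $\varepsilon$ (Theorem 2).
- With 2-best decoding, $\kappa^{2/3}$ rounds and $n\kappa^{2/3}+\kappa^2$ total calls suffice simultaneously, up to factors polynomial in $\ln(nL\kappa)$ (Theorem 3).
- For large label sets, every learner needs $\Omega(\min\{\kappa^2,(\kappa^2\ln L/\ln m\kappa)^{1/3}\})$ rounds, even with $k$-best decoding (Theorem 4).

## 2 Online Learning: Decoders and Rounds

An example $(x,y)$ has a label set $\mathcal Y(x)$ with $2\le|\mathcal Y(x)|\le L$. Its **update vectors** are $\mathbf v=\mathbf\Phi(x,y)-\mathbf\Phi(x,z)$ for $z\ne y$. A weight vector $\mathbf w$ **separates** the example if $\mathbf w\cdot\mathbf v>0$ for all of them. A dataset $D$ of $n$ examples has **margin** $\delta$ and **radius** $R$ if some unit vector $\mathbf u$ satisfies $\mathbf u\cdot\mathbf v\ge\delta$, and $\|\mathbf v\|\le R$, for all its update vectors. We scale so that $R=1$ and $\delta=1/\kappa$, and we assume that $\kappa$ is known.

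A **decoder call** takes an example and a weight vector, and returns a highest-scoring label with its update vector. A $k$-best call returns the top $k$ labels. A **round** consists of at most $m$ calls, all chosen before any is answered. The calls in a round may use different weights.

To treat our learners together, we call

$$f(\mathbf w)=\max\Big\{0,\ \max_{\mathbf v\in V}(\xi_{\mathbf v}-\mathbf w\cdot\mathbf v)\Big\}$$

a **hinge**, where $V$ is a finite list of update vectors and the $\xi_{\mathbf v}\ge0$ are offsets. The subroutine FINDCONSTRAINT$(f,\mathbf w)$ returns a maximizing $\mathbf v$ if $f(\mathbf w)>0$, and $\mathbf 0$ otherwise. The negative of its answer is a subgradient of $f$ at $\mathbf w$.

The **perceptron loss** of a set $S$ of examples is the hinge that has all update vectors of $S$ and zero offsets. For this hinge, FINDCONSTRAINT makes one 1-best call per example and keeps the worst violation. We invoke it only at points with Gaussian noise, where almost surely $f(\mathbf w)=0$ holds exactly when $\mathbf w$ separates $S$.

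We use three standard facts about $\mathbf g\sim N(\mathbf 0,I)$. First, the perceptron loss of $S$ at $\sigma\mathbf g$ is a maximum of at most $|S|L$ centered Gaussians of variance at most $\sigma^2$. Hence

$$\mathbb E f(\sigma\mathbf g)\le\sigma\sqrt{2\ln(|S|L)}.\tag{1}$$

Second, the likelihood ratio $\omega(\mathbf g,\mathbf\Delta)=\exp\big(\mathbf g\cdot\mathbf\Delta/\sigma-\|\mathbf\Delta\|^2/(2\sigma^2)\big)$ satisfies, for every bounded measurable $\psi$,

$$\mathbb E[\omega\,\psi(\mathbf c+\sigma\mathbf g)]=\mathbb E\,\psi(\mathbf c+\mathbf\Delta+\sigma\mathbf g),\qquad \mathbb E\,\omega^2=e^{\|\mathbf\Delta\|^2/\sigma^2}.\tag{2}$$

Third, by (2) and Cauchy–Schwarz, every measurable set $E$ satisfies

$$\Pr[\mathbf c+\mathbf\Delta+\sigma\mathbf g\in E]^2\le e^{\|\mathbf\Delta\|^2/\sigma^2}\Pr[\mathbf c+\sigma\mathbf g\in E].\tag{3}$$

## 3 Perturbed Minibatch

Like the averaged perceptron, Algorithm 1 keeps a weight vector $\mathbf w$ and an accumulated vector $\mathbf a$. Each iteration decodes at $b$ random points around the center $\mathbf c=\mathbf a+\mathbf w$.

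The update (Algorithm 2) makes no decoder calls. It takes perceptron steps on the returned vectors, weighted so that in expectation each looks freshly decoded under the current weights. It stops early if the weights move too far for this correction to be reliable, and it keeps half of the total movement.

> **Algorithm 1** Perturbed Minibatch Learning.
>
> **Input:** a distribution over hinges, an integer $b\ge1$, a noise level $\sigma$, and a radius $\rho$
>
> 1. Set $\mathbf a\leftarrow\mathbf 0$ and $\mathbf w\leftarrow\mathbf 0$.
> 2. **Repeat:**
>    - Set $\mathbf c\leftarrow\mathbf a+\mathbf w$.
>    - **For** $j=1,\dots,b$ **in parallel:** draw a hinge $f_j$ and $\mathbf g_j\sim N(\mathbf 0,I)$ independently, and set $\mathbf v_j\leftarrow$ FINDCONSTRAINT$(f_j,\mathbf c+\sigma\mathbf g_j)$.
>    - Call UPDATE.

> **Algorithm 2** UPDATE.
>
> 1. Set $\mathbf w_1\leftarrow\mathbf w$ and $j\leftarrow1$.
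> 2. **While** $j\le b$ and $\|\mathbf w_j-\mathbf w\|\le\rho$:
>    - Set $\omega_j\leftarrow\omega(\mathbf g_j,\mathbf w_j-\mathbf w)$.
>    - Set $\mathbf w_{j+1}\leftarrow\mathbf w_j+\omega_j\mathbf v_j$ and $j\leftarrow j+1$.
> 3. Let $J=j-1$ be the number of steps taken.
> 4. Set $\mathbf a\leftarrow\mathbf a+\frac1b\sum_{j\le J}\mathbf w_j$ and $\mathbf w\leftarrow\frac12(\mathbf w+\mathbf w_{J+1})$.

### 3.1 Progress of a Minibatch Update

Given positive numbers $W$, $s$ and $\theta$, we always set

$$\rho=\max\Big\{2b\Big(\frac{W}{s\kappa^2}\Big)^{1/3},\ \Big(\frac{2be^{s^2}}{\theta}\Big)^{1/2}\Big\},\qquad\sigma=\frac\rho s,\qquad K=\Big(\frac{\kappa W}{s}\Big)^{2/3}.\tag{4}$$

Let $\mathbf c_t$ be the center in iteration $t$. We measure progress by the smallest violation probability near this center,

$$p_t=\inf_{\|\mathbf c'-\mathbf c_t\|\le\rho}\ \Pr_{f,\mathbf g}[f(\mathbf c'+\sigma\mathbf g)>0].$$

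**Lemma 1.** *Suppose that $\mathbb E f(\sigma\mathbf g)\le\sigma W$. Let $\tau$ be a bounded random number of iterations such that the event $t\le\tau$ is determined before the draws of iteration $t$. Then*

$$\mathbb E\sum_{t\le\tau}(p_t-\theta)\le M,\qquad\text{where }M=3K+\frac{e^{s^2}\kappa^2}{2\theta b}.$$

*Proof.* The function $F(\mathbf a)=\mathbb E f(\mathbf a+\sigma\mathbf g)$ is convex and nonnegative. Put $\gamma=\rho^2/(4b)$ and $\mathbf u'=\gamma\kappa\mathbf u$, so that $\mathbf u'\cdot\mathbf v\ge\gamma$ for every update vector. Condition on the history before iteration $t$. Write $(\mathbf a,\mathbf w)$ for the current state and $(\mathbf a^+,\mathbf w^+)$ for the next one.

Whether step $j$ is taken, and the vector $\mathbf w_j$, depend only on the draws $(f_i,\mathbf g_i)$ with $i<j$. Condition on these draws, suppose that step $j$ is taken, and let $\bar{\mathbf v}_j=\mathbb E[\omega_j\mathbf v_j]$. By (2), $\bar{\mathbf v}_j$ is the mean answer of FINDCONSTRAINT at $\mathbf a+\mathbf w_j+\sigma\mathbf g$. In particular, $-\bar{\mathbf v}_j$ is a subgradient of $F$ at $\mathbf a+\mathbf w_j$. This point is within $\rho$ of $\mathbf c_t$, which gives three facts:

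1. $\mathbf u'\cdot\bar{\mathbf v}_j\ge\gamma p_t$ (margin)
2. $\mathbf w_j\cdot\bar{\mathbf v}_j\le F(\mathbf a)-F(\mathbf a+\mathbf w_j)$ (subgradient)
3. $\mathbb E\|\omega_j\mathbf v_j\|^2\le e^{s^2}$ (radius and Eq. 2)

We follow the two vectors separately.

1. For the weight vector, expand $\|\mathbf w_j+\omega_j\mathbf v_j-\mathbf u'\|^2$, apply the three facts, and sum over the steps:
$$\mathbb E\|\mathbf w_{J+1}-\mathbf u'\|^2\le\|\mathbf w-\mathbf u'\|^2+\mathbb E\sum_{j\le J}\big[2F(\mathbf a)-2F(\mathbf a+\mathbf w_j)-2\gamma p_t+e^{s^2}\big].$$
The parallelogram law gives
$$2\|\mathbf w^+-\mathbf u'\|^2=\|\mathbf w-\mathbf u'\|^2+\|\mathbf w_{J+1}-\mathbf u'\|^2-\tfrac12\|\mathbf w_{J+1}-\mathbf w\|^2.$$

2. For the accumulated vector, write $\mathbf a^+=(1-\frac Jb)\mathbf a+\frac1b\sum_{j\le J}(\mathbf a+\mathbf w_j)$. Then
$$bF(\mathbf a^+)\le bF(\mathbf a)+\sum_{j\le J}\big[F(\mathbf a+\mathbf w_j)-F(\mathbf a)\big].\qquad\text{(Jensen's)}$$

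Let $\Psi=2\|\mathbf w-\mathbf u'\|^2+2bF(\mathbf a)\ge0$. When we combine the two bounds, the sums involving $F$ cancel:

$$\mathbb E\,\Psi^+\le\Psi+be^{s^2}-\mathbb E\big[2\gamma p_tJ+\tfrac12\|\mathbf w_{J+1}-\mathbf w\|^2\big].$$

If $J=b$, the first term in the bracket equals $\frac12\rho^2p_t$. If $J<b$, the second exceeds $\frac12\rho^2\ge\frac12\rho^2p_t$. Also $be^{s^2}\le\frac12\rho^2\theta$ by (4). Therefore

$$\mathbb E\,\Psi^+\le\Psi-\tfrac12\rho^2(p_t-\theta).$$

Summing over $t\le\tau$ bounds the left side of the lemma by $2/\rho^2$ times the initial value of $\Psi$, which is at most

$$\frac{4}{\rho^2}\big(\gamma^2\kappa^2+b\sigma W\big)=\frac{\kappa^2\rho^2}{4b^2}+\frac{4bW}{s\rho}\le\max\Big\{K,\frac{e^{s^2}\kappa^2}{2\theta b}\Big\}+2K\le M.\qquad\square$$

### 3.2 Convergence of Perturbed Minibatch Perceptron

Let $m\ge n$ and $b=\lfloor m/n\rfloor$, and let every $f_j$ be the perceptron loss of $D$. Each iteration is then one round of 1-best calls followed by one update. We take $W=\sqrt{2\ln(nL)}$, which is valid by (1), and $\theta=1/4$. As soon as some $\mathbf v_j$ is $\mathbf 0$, we stop and output $\mathbf c+\sigma\mathbf g_j$.

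**Theorem 1.** *Let $D$ have margin $\delta$ and radius $R$, and let $\kappa=R/\delta$. For every $s>0$, this learner almost surely outputs a vector that separates $D$. Its number $\tau$ of rounds satisfies*

$$\mathbb E\,\tau\le2+16\Big(\frac{\kappa^2\ln(nL)}{s^2}\Big)^{1/3}+\frac{16\,e^{s^2}\kappa^2}{\lfloor m/n\rfloor}.$$

*Proof.* Call round $t$ *near* if $\mathbf c_t+\sigma\mathbf g$ separates $D$ with probability at least $e^{-s^2}/4$, and *far* otherwise. Let $N_{\rm near}$ and $N_{\rm far}$ count these among the first $\min\{\tau,T\}$ rounds.

1. Put $\beta=be^{-s^2}/4$. A near round ends the run with conditional probability at least $1-e^{-\beta}\ge\beta/(1+\beta)$. The run ends at most once, so $\mathbb E N_{\rm near}\le1+4e^{s^2}/b$.

2. In a far round, (3) shows that $\mathbf c'+\sigma\mathbf g$ separates $D$ with probability at most $1/2$ whenever $\|\mathbf c'-\mathbf c_t\|\le\rho=s\sigma$. Thus $p_t\ge1/2$. In a near round $p_t\ge0$, so Lemma 1 gives $\mathbb E N_{\rm far}-\mathbb E N_{\rm near}\le4M$.

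Together these give

$$\mathbb E\min\{\tau,T\}\le4M+2\,\mathbb E N_{\rm near}\le12K+\frac{8e^{s^2}\kappa^2}{b}+2+\frac{8e^{s^2}}b.$$

Let $T\to\infty$, and use $\kappa\ge1$ and $12\cdot2^{1/3}<16$. $\square$

With $s=1$ the bound is $O((\kappa^2\ln nL)^{1/3}+n\kappa^2/m)$. The $\kappa^2$ of Zhao and Huang's theorem is thus divided by $b$, until the cube-root term takes over.

### 3.3 Convergence with Sampled Minibatches

Now let examples be drawn independently from a distribution with margin $\delta$ and radius $R$, such as the uniform distribution on $D$. Write $\mathrm{err}(\mathbf w)$ for the probability that $\mathbf w$ fails to separate a random example.

**Theorem 2.** *Let $0<\varepsilon\le1$ and $m\ge\lceil1/\varepsilon\rceil$. Algorithm 1 can be run for*

$$T=O\Big(\big(\kappa^2\ln(L/\varepsilon)\big)^{1/3}+\frac{\kappa^2}{\varepsilon m}\Big)$$

*rounds, each making one 1-best call on each of at most $m$ fresh examples, so that a uniformly random one of $\mathbf c_1,\dots,\mathbf c_T$ has error below $\varepsilon$ with probability at least $9/10$.*

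*Proof.* Let each $f_j$ be the perceptron loss of $h=\lceil1/\varepsilon\rceil$ fresh examples. Take $b=\lfloor m/h\rfloor$, $W=\sqrt{2\ln(hL)}$, $s=1$, $\theta=1/200$ and $T=\lceil200M\rceil$. This $T$ has the stated order.

If an update vector has $\mathbf c_t\cdot\mathbf v\le0$, and $\|\mathbf c'-\mathbf c_t\|\le\rho=\sigma$, then

$$\Pr[(\mathbf c'+\sigma\mathbf g)\cdot\mathbf v<0]\ge\Pr[\mathbf g\cdot\mathbf v<-\|\mathbf v\|]>0.1586.\tag{5}$$

If $\mathrm{err}(\mathbf c_t)\ge\varepsilon$, the $h$ examples contain such a vector with probability at least $1-1/e$. In that case $p_t\ge0.1586\,(1-1/e)>1/10$. Lemma 1 now yields

$$\sum_{t\le T}\Pr[\mathrm{err}(\mathbf c_t)\ge\varepsilon]\le10(\theta T+M)\le T/10.\qquad\square$$

For $m\le\kappa^{4/3}/(\varepsilon\ln^{1/3}(L/\varepsilon))$, the learner uses $O(\kappa^2/\varepsilon)$ examples in total. This is the sample size of the serial perceptron (Freund and Schapire, 1999), so the speedup in rounds is linear throughout this range.

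## 4 Parallelized Minibatch with Less Decoding

The learner of Theorem 1 decodes all $n$ examples under every perturbation. The 2-best decoder available to $k$-best MIRA lets us avoid this. We give the examples random offsets, so that only a few of them can contend for the worst violation.

**Theorem 3.** *Let $K'=(\kappa^2\ln(nL\kappa)\ln^2(2n))^{1/3}$. For every $m\ge1$, a learner with a 2-best decoder separates $D$ using, in expectation, $O(nK'+\kappa^2)$ calls and $O(K'+(nK'+\kappa^2)/m)$ rounds.*

*Proof.* Set

$$\eta=10^{-5}\kappa^{-2},\quad\Lambda=\sqrt{2\ln(2nL/\eta)},\quad W=(3+2\ln n)\Lambda,\quad s=1,\quad\theta=1/20.$$

Then $K\ge1$ and $K=\Theta(K')$. If $K>\kappa^2$, Zhao and Huang's perceptron with $D$ as its only minibatch finishes within $\kappa^2+1$ passes, which meets both bounds. Otherwise take $b=\lceil\kappa^2/K\rceil\le2\kappa^2/K$, so that $M\le31K$.

Let $h_i(\mathbf w)$ be the maximum of $-\mathbf w\cdot\mathbf v$ over the update vectors of example $i$. One 2-best call finds this value and its maximizer. We use the random hinge

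$$f(\mathbf w)=\max\{0,\ \max_i(h_i(\mathbf w)+\xi_i)\},$$

where the $\xi_i$ are independent exponentials with mean $\lambda=2\sigma\Lambda$. Since $\mathbb E\max_i\xi_i\le\lambda(1+\ln n)$, Eq. (1) gives $\mathbb E f(\sigma\mathbf g)\le\sigma W$.

1. *Number of iterations.* Before each iteration we compute every $h_i(\mathbf c)$, and output $\mathbf c$ if all are negative. If this test fails, then $p_t\ge0.15$ by (5), since the offsets are nonnegative. By Lemma 1, the expected number of failed tests is at most $10M\le310K$. So one of the first $T=\lceil3100K\rceil$ tests succeeds with probability at least $9/10$.

2. *A shortcut.* In FINDCONSTRAINT$(f,\mathbf c+\sigma\mathbf g)$ we decode only the examples whose value $X_i=h_i(\mathbf c)+\xi_i$ is within $\lambda$ of the largest. With probability at least $1-\eta$, every update vector has $|\mathbf g\cdot\mathbf v|\le\Lambda$. The noise then moves each $h_i$ by at most $\lambda/2$, and the shortcut returns the exact answer. The first $T$ iterations invoke it at most $Tb\le10^4\kappa^2$ times, so it alters the run with probability at most $1/10$.

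3. *Cost of the shortcut.* For every real $r$ we have $\Pr[\xi_i\ge r-\lambda]\le e\Pr[\xi_i\ge r]$. Conditioning on the other offsets, example $i$ is therefore decoded with probability at most $e\Pr[X_i\text{ is the largest}]$. Summing over $i$, the shortcut makes at most $e$ calls in expectation. All of them are chosen in advance and can run in parallel.

An iteration thus costs at most $n+eb$ calls and $2+(n+eb)/m$ rounds in expectation. A run of $T$ iterations finds a verified separator with probability at least $4/5$. Restarting after each failure gives the stated bounds. $\square$

## 5 Lower Bound

We now consider arbitrary randomized learners. They may compute without limit and query any weight vectors, but they see the features only through the decoder.

**Theorem 4.** *There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. Let $n,m\ge1$, $\kappa\ge C_0$, $L\ge(m\kappa)^{C_0}$ and $1\le k\le L^{1/4}$, and let the dimension be sufficiently large. Suppose a learner makes at most $m$ calls per round to a $k$-best decoder, for at most*

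$$c_0\min\Big\{\kappa^2,\ \Big(\frac{\kappa^2\ln L}{\ln(m\kappa)}\Big)^{1/3}\Big\}$$

*rounds. Then, on some dataset of $n$ examples with radius $1$, margin $1/\kappa$ and at most $L$ labels per example, its output fails to separate the data with probability at least $7/10$.*

*Proof.* We hide a chain of $T$ directions, grouped into $B$ blocks of $q$, and show that each round reveals at most one of them. A large family of *masking* vectors stops the learner from skipping ahead by adding noise.

**Parameters.** Let

$$N=\lfloor\sqrt L\rfloor,\qquad A=\sqrt{\tfrac12\ln N},\qquad\alpha=\sqrt{2\ln(20m\kappa^4)},$$

$$q=\Big\lfloor\min\Big\{\frac A{4\alpha},\frac{\kappa^2}{625}\Big\}\Big\rfloor,\qquad B=\Big\lfloor\Big(\frac{\kappa^2}{625q}\Big)^{1/3}\Big\rfloor,\qquad T=qB,\qquad\mu=\frac1{5B\sqrt T}.$$

For large $C_0$ we have $q,B\ge1$ and $T\le\kappa^2$. Moreover $T=\Omega((\kappa q)^{2/3})$, which has the order of the minimum in the theorem. It is therefore enough to defeat learners that use $T-1$ rounds of exactly $m$ calls.

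**The data.** Work in $\mathbb R^{d+1}$, with first coordinate vector $\mathbf e_*$. In the other $d$ coordinates, draw $\mathbf e_1,\dots,\mathbf e_T$ and masks $\mathbf r_1,\dots,\mathbf r_N$ independently from $N(\mathbf 0,I/d)$. Put $\mathbf e_0=4B\mu\,\mathbf e_*$.

For $1\le j\le T$, let $\pi(j)=q\lfloor(j-1)/q\rfloor$ be the last index before the block of $j$, and let $\lambda_j=(\pi(j)+q-j)/q\in[0,1)$. For $1\le i\le N$ define

$$\mathbf v_{0,i}=\mu\mathbf e_*+2\mathbf r_i,\qquad\mathbf v_{j,i}=\mathbf e_j-\mathbf e_{\pi(j)}+\lambda_j\mathbf r_i.$$

The dataset consists of $n$ copies of one example. Its correct label has feature vector $\mathbf 0$, and each pair $(j,i)$ contributes $k$ wrong labels with feature vector $-\mathbf v_{j,i}$. This makes $1+k(T+1)N\le L$ labels.

The decoder breaks ties among wrong labels toward smaller $j$, and then smaller $i$. Its $k$-best list is then determined by the first pair $(j,i)$ that minimizes $\mathbf w\cdot\mathbf v_{j,i}$, together with that vector. We give this pair and vector to the learner as the answer.

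**Margin and radius.** As $d\to\infty$, the Gram matrix of $\mathbf e_*,\mathbf e_1,\dots,\mathbf e_T,\mathbf r_1,\dots,\mathbf r_N$ tends to the identity in probability. In the limit, the vector

$$\mathbf u_0=\mathbf e_*+\mu\sum_{j=1}^T(4B+\lceil j/q\rceil)\,\mathbf e_j$$

has $\|\mathbf u_0\|^2\le1+T(5B\mu)^2=2$, and every update vector has $\mathbf u_0\cdot\mathbf v=\mu$ and $\|\mathbf v\|^2\le5$. So for large $d$, with probability at least $9/10$, the data have radius $5/2$ and margin $\mu/2$. The ratio of these is $25\sqrt{qB^3}\le\kappa$. Multiplying all features by $2/5$ then gives a dataset of the required kind. We ignore this fixed scaling below.

**A truncated game.** Regard the learner's output as a query in round $T$, so that there are at most $Q=mT$ queries. In the truncated game, queries of round $t$ are answered by minimizing over $j\le t$ only. For a query $\mathbf w$, write

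$$w_*=\mathbf w\cdot\mathbf e_*,\qquad\nu=\|\mathbf w-w_*\mathbf e_*\|/\sqrt d,\qquad H=\max_i(-\mathbf w\cdot\mathbf r_i).$$

In this game, each of the following two events has probability at least $9/10$.

1. *For every $t$, every query of round $t$ has $|\mathbf w\cdot\mathbf e_l|\le\alpha\nu$ for all $l\ge t$.*

   Such a query depends only on the learner's coins, the masks, and $\mathbf e_1,\dots,\mathbf e_{t-1}$. Given these, $\mathbf w\cdot\mathbf e_l\sim N(0,\nu^2)$. The failure probability is at most $2QTe^{-\alpha^2/2}\le1/10$.

2. *Every query has $H\ge A\nu$.*

   Fix the coins and all the $\mathbf e_j$. Fix also one of the at most $((T+1)N)^Q$ possible sequences of index pairs. Feed the learner these pairs and their vectors, extending its behavior arbitrarily to inconsistent answers. The resulting queries depend on at most $Q$ masks and are independent of the others.

   By (3) in one dimension, a standard normal is at least $A$ with probability at least $e^{-A^2}/4=1/(4\sqrt N)$. Hence each of these queries has $H<A\nu$ with probability at most $\exp(-(N-Q)/(4\sqrt N))$. The actual game follows one of the sequences, so the failure probability is at most
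   $$Q\,((T+1)N)^Q\exp\Big(-\frac{N-Q}{4\sqrt N}\Big).$$
   For large $C_0$, $N$ is large and $Q\le m\kappa^2\le N^{1/4}$, so this is at most $1/10$.

**The two games agree.** Assume both events, and consider a query $\mathbf w$ of round $t$. Since $A\ge4q\alpha$, we have $H\ge0$ and

$$|\mathbf w\cdot\mathbf e_l|\le\frac H{4q}\qquad\text{for all }l\ge t.\tag{6}$$

Let $G_j=\min_i\mathbf w\cdot\mathbf v_{j,i}$, so that

$$G_0=\mu w_*-2H,\qquad G_j=\mathbf w\cdot\mathbf e_j-\mathbf w\cdot\mathbf e_{\pi(j)}-\lambda_jH\quad(j\ge1).$$

We make three comparisons.

1. *Some $j\le t$ has $G_j\le-3H/2$.* If $\mu w_*\le H/2$, take $j=0$. Otherwise sum $G_j$ over $j=t$ and all positive multiples of $q$ below $t$. The sum telescopes and is at most
$$\mathbf w\cdot\mathbf e_t-4B\mu w_*\le H/4-2BH\le-3BH/2.$$
It has at most $B$ terms, so one of them is at most $-3H/2$.

2. *If $l$ lies in a later block than $t$, then $G_l\ge-3H/2$.* Here $\pi(l)\ge t$, so (6) gives $G_l\ge-H/(2q)-H$.

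3. *If $l>t$ lies in the block of $t$, then $G_l\ge G_t$.* Here $\pi(l)=\pi(t)$, so (6) gives $G_l-G_t\ge-H/(2q)+(l-t)H/q\ge0$.

The minimum over all $j$ is therefore attained at some $j\le t$, and the true decoder gives the truncated answer. By induction on the rounds, the real run coincides with the truncated one. The first comparison, applied to the output, exhibits an update vector with $\mathbf w\cdot\mathbf v\le0$.

With probability at least $7/10$, then, the dataset is of the required kind and the learner fails on it. Averaging yields one fixed dataset on which it fails with at least this probability. $\square$

**Corollary 1** (optimal number of rounds)**.** *Let $\kappa\ge C_0$, $m\ge(n\kappa^2)^2$ and $L\ge(m\kappa)^{C_0}$. In unrestricted dimension, the smallest worst-case expected number of rounds needed to find a separator is*

$$\Theta\Big(\min\Big\{\kappa^2,\ \Big(\frac{\kappa^2\ln L}{\ln m}\Big)^{1/3}\Big\}\Big).$$

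*The order is the same for $k$-best decoding, for every $1\le k\le L^{1/4}$.*

*Proof.* Zhao and Huang's theorem gives the upper bound $O(\kappa^2)$. For the other upper bound, take $s^2=\frac12\ln m$ in Theorem 1. Then $e^{s^2}\kappa^2/\lfloor m/n\rfloor\le2n\kappa^2/\sqrt m\le2$, and $\ln(nL)\le2\ln L$.

For the lower bound, stop a learner after twice its worst-case expected number of rounds. It still succeeds with probability at least $1/2$, so Theorem 4 applies, and $\ln(m\kappa)\le2\ln m$. $\square$

Theorem 4 also covers the sampled setting, by taking a distribution concentrated on the hard example. Under its hypotheses, the first term of Theorem 2 is optimal up to a factor $O((\ln m\kappa)^{1/3})$ whenever that term is below $\kappa^2$.

## 6 Related Work and Discussions

Two earlier works are closest to our upper bounds. The weights $\omega_j$ are the ReSQue estimator of Carmon et al. (2023), who combine it with the ball acceleration of Carmon et al. (2020). The observation that Gaussian width, rather than dimension, controls the cost of smoothing is used by Diakonikolas and Guzmán (2024). Chakrabarty et al. (2023) likewise pair ball acceleration with a sharper smoothing bound for $\ell_\infty$-Lipschitz functions.

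These ideas together suggest the exponent $2/3$, up to logarithmic factors. Lemma 1 replaces the acceleration machinery with one potential argument. This is what lets us use a 1-best decoder, lose no logarithms, and obtain the dependence on $m$ that Theorem 4 shows to be exact.

Other ingredients also have precedents. Querying at an accumulated vector appears in Nesterov and Shikhman (2015) and Cutkosky (2019). Keeping half of the movement resembles the Lookahead optimizer (Zhang et al., 2019). The exponential offsets of Section 4 follow the random shifts of Miller et al. (2013).

Our lower bound uses the ordered hidden directions of Nemirovski (1994), and randomly embedded chains of differences as in Woodworth and Srebro (2016) and Carmon et al. (2021). The masks play the role of the wall function of Bubeck et al. (2019). Here the wall has to be built from finitely many labels, and attaching it to each link with a graded weight is what produces the ratio $\ln L/\ln m$.

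For serial learners, Kornowski and Shamir (2024) show that deterministic algorithms need $\Omega(\kappa^2)$ calls to a worst-violation oracle. Randomized ones can minimize the maximum of $n$ losses with $\tilde O(n\kappa^{2/3}+\kappa^2)$ calls (Asi et al., 2021; Carmon and Hausler, 2022). Those results count calls rather than rounds. Theorem 3 matches the latter count up to logarithms and a factor $(\ln L)^{1/3}$ in the first term, while also making the calls parallel.

## 7 Conclusions and Future Work

Perturbing the weights within a minibatch lowers the number of updates from $R^2/\delta^2$ to the order of $(R^2\ln L/(\delta^2\ln m))^{1/3}$, whenever the latter is smaller. For large minibatches and label sets, no learner that sees the data only through a decoder can improve on this by more than a constant factor.

Our bounds count decoding rounds. They do not count the generation of noise or the $O(b)$ serial vector operations in each update, and we report no experiments. The analysis also needs exact decoding, whereas Zhao and Huang's proof accepts any violated constraint and so extends to beam search with violation-fixing updates. It remains open which inexact decoders admit a similar speedup, and whether the total work of Theorem 3 can be reached in as few rounds with 1-best calls alone.

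## References

H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. 2021. Stochastic bias-reduced gradient methods. In *NeurIPS*.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. 2019. Complexity of highly parallel non-smooth convex optimization. In *NeurIPS*.

Y. Carmon and D. Hausler. 2022. Distributionally robust optimization via ball oracle acceleration. In *NeurIPS*.

Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. 2020. Acceleration with a ball optimization oracle. In *NeurIPS*.

Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. 2021. Thinking inside the ball: Near-optimal minimization of the maximal loss. In *COLT*.

Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, and K. Tian. 2023. ReSQueing parallel and private stochastic convex optimization. In *FOCS*.

D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford. 2023. Parallel submodular function minimization. arXiv:2309.04643.

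M. Collins. 2002. Discriminative training methods for hidden Markov models: Theory and experiments with perceptron algorithms. In *EMNLP*.

A. Cutkosky. 2019. Anytime online-to-batch, optimism and acceleration. In *ICML*.

J. Diakonikolas and C. Guzmán. 2024. Optimization on a finer scale: Bounded local subgradient variation perspective. arXiv:2403.16317.

J. Duchi, P. Bartlett, and M. Wainwright. 2012. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 22(2).

Y. Freund and R. Schapire. 1999. Large margin classification using the perceptron algorithm. *Machine Learning*, 37(3).

I. Karmarkar, L. O'Carroll, and A. Sidford. 2026. Fast, parallel, query-efficient binary classification. arXiv:2607.04062.

G. Kornowski and O. Shamir. 2024. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.

R. McDonald, K. Crammer, and F. Pereira. 2005. Online large-margin training of dependency parsers. In *ACL*.

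G. Miller, R. Peng, and S. C. Xu. 2013. Parallel graph decompositions using random shifts. In *SPAA*.

A. Nemirovski. 1994. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10(4).

Y. Nesterov and V. Shikhman. 2015. Quasi-monotone subgradient methods for nonsmooth convex minimization. *Journal of Optimization Theory and Applications*, 165(3).

B. Woodworth and N. Srebro. 2016. Tight complexity bounds for optimizing composite objectives. In *NeurIPS*.

M. Zhang, J. Lucas, J. Ba, and G. Hinton. 2019. Lookahead optimizer: k steps forward, 1 step back. In *NeurIPS*.

K. Zhao and L. Huang. 2013. Minibatch and parallelization for online large margin structured learning. In *NAACL-HLT*, pages 370–379.
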